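\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bb}{\bar\beta}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Implicit Bias of Mirror Flow with Non-Coercive Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-margin theory of mirror flow on separable data requires a coercive mirror map. It fails for the potentials of deep diagonal networks and does not cover logarithmic barriers. Pesme, Dragomir and Flammarion left this regime open. We determine its implicit bias for general definable potentials, which need not be coordinate-wise or defined on the whole space. The dual iterates stop at a boundary point of the dual domain. That point selects a cone and, through the limiting shape of its Bregman horoballs, a \emph{concave} homogeneous function on the cone. Every limit direction that separates the data solves a reversed margin problem for this function. For self-concordant potentials, almost every dataset and almost every initialisation, a flow that converges in direction reaches a strict local margin maximiser, and the dimension of the cone is at most the number of support vectors. For deep diagonal networks and almost every dataset, the limits reached with positive probability are exactly the strict local $\ell_{2/D}$-margin maximisers. For the log-determinant, the limit generically obeys the Barvinok--Pataki rank bound.
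\end{abstract}

\section{Introduction}

An over-parametrised classifier can fit its training set in many ways, and the optimiser decides which one is returned. On linearly separable data, gradient descent returns the $\ell_2$-max-margin direction \cite{soudry}. Gradient flow on many non-linear parametrisations is a mirror flow on the predictor \cite{woodworth,li}. One would therefore like to read the implicit bias directly off the mirror potential $\phi$.

Pesme, Dragomir and Flammarion \cite{pdf} do so when $\phi$ is defined on $\R^d$ and $\|\nabla\phi\|\to\infty$ at infinity. They describe the limit as the max-margin classifier for an asymmetric norm $\phi_\infty$, whose unit ball is the limiting shape of the sublevel sets of $\phi$. They also point out that this description breaks down without coercivity of the gradient. The potentials of diagonal networks of depth $D\ge3$ all have $\phi_\infty\propto\|\cdot\|_1$, yet their limits are governed by the non-convex $\ell_{2/D}$ quasi-norm. The latter fact is proved through the homogeneity of the network \cite{lyu}. It does not explain how a convex potential and a convex loss produce a non-convex regulariser, or what happens for other potentials. These are the questions answered here.

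\subsection{Informal statement of the main result}

Suppose that $\phi$ grows at most linearly along some separating direction. The dual iterates $\nabla\phi(\beta_t)$ then converge to a point $u_\infty$ on the boundary of the range of $\nabla\phi$. Let $\C$ be the normal cone at that point.

\begin{theorem}[Main result, informal]
There is a concave, positively homogeneous function $\psi_\infty$ on $\C$, determined by $\phi$ and $u_\infty$, with the following property. Every separating limit direction $\bb$, scaled to have margin one, satisfies
\[
\bb\in\argmax\big\{\psi_\infty(b)\ :\ b\in\C,\ \ y_i\ip{x_i}{b}\le1\text{ for every support vector $i$ of }\bb\big\}.
\]
Generically, $\bb$ is a strict local minimiser of $\psi_\infty$ over $\{b\in\C:\min_i y_i\ip{x_i}{b}\ge1\}$.
\end{theorem}

The displayed problem reverses the usual one: a concave function is maximised and the constraints point the other way. Its optimality condition is also the stationarity condition of the non-convex margin problem in the last sentence. The formal statements are Theorems~\ref{thm:main} and~\ref{thm:generic}.

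Theorem~\ref{thm:formula} makes the regulariser explicit for a large class of potentials: it is read off the radial curvature $\beta^\top\nabla^2\phi(\beta)\beta$. For this class all limit directions separate the data, and a converse holds: every strict local minimiser, in every cone, traps an open set of initialisations. The dependence on $u_\infty$ therefore cannot be removed.

Section~\ref{sec:setup} gives the setting and Section~\ref{sec:intuition} the idea. Section~\ref{sec:main} states the results and Section~\ref{sec:appl} applies them. The proofs are in the appendix.

\subsection{Relevance of non-coercive mirror maps and related work}

\paragraph{Mirror descent in classification.}
Homogeneous potentials of degree greater than one are treated in \cite{sun}, and general potentials with coercive gradient in \cite{pdf}. Our construction of $\psi_\infty$ by normalising level sets, and the passage to the limit in Lemma~\ref{lem:limit}, are modelled on \cite{pdf}. Jacobs and Mont\'ufar \cite{jacobs} extend the theory to homogeneous networks, again for coercive mirror maps. They normalise the margin by a power of $\phi^*(\nabla\phi)$. Our estimate \eqref{eq:monotone} is their computation, which goes back to \cite{lyu}, carried out with an exponent below one.

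\paragraph{Deep diagonal networks.}
For these networks, stationarity of the limit is known from \cite{gunasekar,lyu} and directional convergence from \cite{ji}. The limit need not be a local optimum \cite{vardi}, and the simulations of \cite{moroshko} show that it depends on the initialisation. Saddle-avoidance theorems such as \cite{lee} concern finite critical points and do not apply directly.

\paragraph{Tools.}
Concave gauges are classical \cite{barbara}. Bounding an error term along a worst-case definable curve is an idea of Kurdyka \cite{kurdyka}. The dimension count behind Theorem~\ref{thm:generic} is in the spirit of \cite{bdl}.

\subsection{Notations}

The matrix $Z\in\R^{n\times d}$ has rows $z_i=y_ix_i$, and $Z_I$ consists of the rows in $I$. The margin of $b$ is $m(b)=\min_i\ip{z_i}{b}$, and the indices attaining it are the support vectors of $b$. We say that $b$ \emph{separates} if $m(b)>0$. A \emph{limit direction} is an accumulation point of $\beta_t/\|\beta_t\|$, where $\|\cdot\|$ is the Euclidean norm. Separating limit directions are always rescaled so that $m(\bb)=1$. The simplex is $\Delta_n$, and $K$ denotes a positive constant that may change from line to line. \emph{Definable} refers to a fixed o-minimal expansion of the real field \cite{vdd}. This covers all functions built from algebraic operations, exponentials and logarithms.

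\section{Problem set-up}\label{sec:setup}

We minimise $L(\beta)=\sum_{i=1}^n\ell(\ip{z_i}{\beta})$ by the mirror flow
\begin{equation}\tag{MF}\label{eq:MF}
\dot u_t=-\nabla L(\beta_t),\qquad u_t=\nabla\phi(\beta_t),
\end{equation}
started from an arbitrary point $\beta_0$ in the domain $\Omega$ of $\phi$.

\begin{assumption}\label{ass:loss}
The loss $\ell$ is convex, decreasing and $C^2$. Each of $\ell(z)$, $-\ell'(z)$ and $\ell''(z)$ equals $e^{-z}(1+O(1/z))$ as $z\to+\infty$.
\end{assumption}

The exponential and logistic losses qualify.

\begin{assumption}\label{ass:pot}
The set $\Omega\subset\R^d$ is open and convex, and:
\begin{enumerate}
\item $\phi:\Omega\to\R$ is definable and $C^2$, with positive definite Hessian;
\item $\|\nabla\phi\|\to\infty$ at every boundary point of $\Omega$;
\item the conjugate $\phi^*$ tends to $+\infty$ at every boundary point of $U=\nabla\phi(\Omega)$.
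\end{enumerate}
\end{assumption}

We identify $\phi$ with its closed convex extension to $\R^d$. The second point is void when $\Omega=\R^d$. By the first two points and \cite[Theorem 26.5]{rock}, $U$ is open and convex, $\nabla\phi^*$ is the inverse of $\nabla\phi$, and $\|\nabla\phi^*\|\to\infty$ at $\partial U$. The third point prevents blow-up in finite time. It follows from the boundedness of Bregman sublevel sets assumed in \cite{pdf}.

The slope of $\phi$ at infinity is
\[
\sigma(b)=\lim_{s\to\infty}\frac{\phi(\beta_0+sb)}{s}=\sup_{u\in U}\ip{u}{b}.
\]

\begin{assumption}\label{ass:data}
Some $\beta^\star$ separates the data and has $\sigma(\beta^\star)<\infty$.
\end{assumption}

This holds for every separable dataset if $\nabla\phi$ is bounded. It never holds in the setting of \cite{pdf}, where $U=\R^d$. For $u\in\partial U$, the normal cone is $\C(u)=\{b:\sigma(b)=\ip{u}{b}\}$.

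\begin{proposition}\label{prop:basic}
Under Assumptions~\ref{ass:loss}--\ref{ass:data}, the flow exists for all $t\ge0$, $\|\beta_t\|\to\infty$, and $L(\beta_t)$ decreases to zero and is integrable. The dual iterates converge to a point $u_\infty\in\partial U$, and all limit directions lie in $\C(u_\infty)$. If $u^*\in\partial U$ and $\C(u^*)$ contains a separating vector, then
\begin{equation}\label{eq:memory}
\sup_{t\ge0}\|u_t-u^*\|\le K\|u_0-u^*\|,
\end{equation}
with $K$ independent of $u_0$.
\end{proposition}

Inequality \eqref{eq:memory} shows that the flow does not forget its initialisation. The remaining question is which direction it selects inside $\C(u_\infty)$.

\section{Intuitive construction of the implicit regularisation problem}\label{sec:intuition}

This section introduces one identity and then argues heuristically.

\paragraph{Preliminaries.}
With a coercive mirror map, one integrates \eqref{eq:MF} from time zero. Here that integral converges and hides the asymptotics, so we integrate from infinity instead. Let
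\[
\mu_t=-\int_t^\infty\ell'(Z\beta_s)\,\dd s\in(0,\infty)^n,\qquad
\tau_t=\|\mu_t\|_1,\qquad q_t=\mu_t/\tau_t\in\Delta_n,
\]
and let $\psi(\beta)=\ip{u_\infty}{\beta}-\phi(\beta)$. Then
\begin{equation}\label{eq:future}
\nabla\psi(\beta_t)=u_\infty-u_t=\tau_t\,Z^\top q_t .
\end{equation}
So the gradient of the \emph{concave} function $\psi$ is a positive combination of the data. The weights $q_t$ average the future of the trajectory.

\subsection{Warm-up: the logarithmic barrier}

Take $\phi(\beta)=-\sum_j\log\beta_j$, so that $u_j=-1/\beta_j$. The cone $\C$ consists of the non-negative vectors supported on $S=\{j:u_{\infty,j}=0\}$. In the limit, \eqref{eq:future} suggests that $1/\bb_j\propto(Z^\top q)_j$ for $j\in S$. Suppose that $q$ is carried by the support vectors of $\bb$. This is then the optimality condition for maximising $\prod_{j\in S}b_j$ over $\C$, subject to $\ip{z_i}{b}\le1$ on these support vectors. The regulariser is the geometric mean.

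\subsection{General potential: introducing horoballs}

Up to an additive constant, the Bregman divergence from $\beta$ to $\beta_t$ is $\phi(\beta)-\ip{u_t}{\beta}$, which tends to $-\psi(\beta)$. The sets $\{\psi\ge c\}$ are thus Bregman balls whose centre has gone to infinity, and we call them \emph{horoballs}. By \eqref{eq:future}, $Z^\top q_t$ is normal at $\beta_t$ to one of them. If the rescaled horoballs have a limiting shape, then $Z^\top q$ is normal to that shape in the direction $\bb$.

The difficulty is to prove that $q$ is carried by the support vectors of $\bb$. Nothing is known in advance about convergence, and the flow could keep moving between directions with different support vectors. To control this, we compare $\tau_t$ with the distance $r_t$ from $u_\infty$ to the set $\{\phi^*\le\phi^*(u_t)\}$. Definability makes $r_t/\tau_t$ almost monotone, which gives the property on average. A one-sided bound on the variation of the margin then upgrades it to every separating limit direction.

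\section{Main result: the reversed margin problem}\label{sec:main}

\subsection{Construction of the concave horizon function $\psi_\infty$}

Fix $u\in\partial U$ and write $\C=\C(u)$. Set
\[
H_c=\{\beta:\ip{u}{\beta}-\phi(\beta)\ge c\},\qquad \rho_c=\dist(0,H_c).
\]

\begin{proposition}\label{prop:horizon}
Under Assumption~\ref{ass:pot}, as $c\to\infty$ the sets $H_c/\rho_c$ converge in the Painlev\'e--Kuratowski sense to a non-empty closed convex set $H_\infty\subset\C$, and $H_\infty+\C\subset H_\infty$. The function
\[
\psi_\infty(b)=\sup\{s>0:b/s\in H_\infty\}\qquad(b\in\C,\ \sup\emptyset=0)
\]
is finite, concave and positively homogeneous. It is positive on the relative interior of $\C$, and jointly definable in $(u,b)$.
\end{proposition}

\begin{definition}
Consider the linear forms that attain a positive minimum on $H_\infty$. We call $H_\infty$ \emph{non-degenerate} if each of them has a bounded set of minimisers, and \emph{strictly convex} if each has a single minimiser. We say that $\phi^*$ has \emph{polynomial growth} if, for all $u\in\partial U$ and $u'\in U$, there is $K$ such that $\phi^*(u+s(u'-u))\le s^{-K}$ for small $s>0$.
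\end{definition}

Polynomial growth is automatic when $\nabla\phi$ is semialgebraic. Strict convexity holds when an increasing function of $\psi_\infty$ is strictly concave on $\{\psi_\infty>0\}$.

\subsection{Main result: characterisation of the limit directions}

From now on $\C$, $H_\infty$ and $\psi_\infty$ are those of the point $u_\infty$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:loss}--\ref{ass:data} hold. Suppose that $\phi^*$ has polynomial growth or that $H_\infty$ is non-degenerate. Let $\bb$ be a separating limit direction, and let $I$ be its set of support vectors. Then $\bb\in\C$, $\psi_\infty(\bb)>0$, and some $q\in\Delta_n$ supported on $I$ satisfies
\begin{equation}\label{eq:kkt}
\psi_\infty(b)\le\psi_\infty(\bb)\,\ip{Z^\top q}{b}\qquad\text{for all }b\in\C.
\end{equation}
In particular, $\bb$ maximises $\psi_\infty$ over $\{b\in\C:Z_Ib\le\mathbf 1\}$. If $H_\infty$ is strictly convex, then $\beta_t$ converges in direction to $\bb$.
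\end{theorem}

For a semialgebraic mirror map, \eqref{eq:kkt} thus requires no non-degeneracy and no uniqueness. It is a first-order condition, and it cannot be improved to local optimality for all initialisations \cite{vardi}. The next theorem shows that the exceptions are negligible. Call $\phi$ \emph{self-concordant} if it is $C^3$ and, for some $\kappa>0$,
\[
|\nabla^3\phi(\beta)[\xi,\xi,\xi]|\le\kappa\,(\xi^\top\nabla^2\phi(\beta)\xi)^{3/2}\qquad\text{for all }\beta\in\Omega,\ \xi\in\R^d.
\]

\begin{theorem}\label{thm:generic}
Let Assumptions~\ref{ass:loss} and~\ref{ass:pot} hold, with $\phi$ self-concordant. For almost every $Z$ satisfying Assumption~\ref{ass:data} and almost every $\beta_0$, the following is true. If $\beta_t$ converges in direction, then its limit $\bb$ separates the data, lies in the relative interior of $\C$, and is a strict local minimiser of
\[
\psi_\infty\quad\text{over}\quad\{b\in\C:m(b)\ge1\}.
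\]
Moreover, \eqref{eq:kkt} holds with a vector $q$ carried by the support vectors, such that the projections of $\{z_i:q_i>0\}$ onto $\spn\C$ span it. In particular, $\bb$ has at least $\dim\C$ support vectors.
\end{theorem}

\subsection{Assumptions giving an explicit formula for $\psi_\infty$}

\begin{assumption}\label{ass:curv}
The potential $\phi:\R^d\to\R$ is definable and $C^2$, with positive definite Hessian. For some $0<\eta<p<1$,
\begin{equation}\label{eq:curv}
\beta^\top\nabla^2\phi(\beta)\,\beta=N(\beta)^p+O(\|\beta\|^{p-\eta})\qquad\text{as }\|\beta\|\to\infty,
\end{equation}
where $N$ is continuous, positively homogeneous and positive away from the origin.
\end{assumption}

\begin{theorem}\label{thm:formula}
Let Assumptions~\ref{ass:loss} and~\ref{ass:curv} hold, and let the data be separable.
\begin{enumerate}
\item Assumptions~\ref{ass:pot} and~\ref{ass:data} hold, and $\phi^*$ has polynomial growth. For every $u\in\partial U$, the function $\psi_\infty$ is a positive multiple of $N$ on $\C(u)$.
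\item From every initialisation, all limit directions separate the data. Hence they all satisfy \eqref{eq:kkt}.
\item Conversely, let $u^*\in\partial U$, and let $\bb$ be a strict local minimiser of $N$ over $\{b\in\C(u^*):m(b)\ge1\}$. For every neighbourhood of $\bb/\|\bb\|$, there is a non-empty open set of initialisations from which $\beta_t/\|\beta_t\|$ never leaves this neighbourhood.
\end{enumerate}
\end{theorem}

\paragraph{Remark on the horizon function of \cite{pdf}.}
If \eqref{eq:curv} holds with $p\ge1$, integrating twice along rays gives $\phi\sim N^p/(p(p-1))$ for $p>1$ and $\phi\sim N\log N$ for $p=1$. In both cases $\phi_\infty\propto N$. For $p<1$, the same integration gives
\[
\phi=\sigma-\frac{N^p}{p(1-p)}+\text{lower-order terms}.
\]
The sublevel sets of $\phi$ now see only the term $\sigma$, which is a constant of integration. This term determines the possible cones, and $N$ determines the direction inside a cone. That explains the discrepancy noted in \cite{pdf}.

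\section{Applications}\label{sec:appl}

We keep Assumption~\ref{ass:loss} throughout.

\paragraph{Coordinate-wise potentials.}

\begin{corollary}\label{cor:sep}
Let $\phi(\beta)=\sum_j\varphi_j(\beta_j)$, where each $\varphi_j$ is definable and $C^3$ on $\R$, $\varphi_j''>0$, and $s^2\varphi_j''(s)=|s|^p+O(|s|^{p-\eta})$ as $|s|\to\infty$, with $0<\eta<p<1$.
\begin{enumerate}
\item For every separable dataset and every initialisation, $\beta_t$ converges in direction. Its limit $\bb$ satisfies $(Z^\top q)_j\propto\operatorname{sign}(\bb_j)|\bb_j|^{p-1}$ on its support, with $q\in\Delta_n$ carried by the support vectors. The other coordinates of $\beta_t$ have finite limits.
\item For almost every separable dataset, almost every initialisation leads to a strict local minimiser of $\|b\|_p$ over $\{b\in\R^d:m(b)\ge1\}$.
\item Every such strict local minimiser is the limit from a non-empty open set of initialisations.
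\end{enumerate}
\end{corollary}

\paragraph{Deep diagonal networks.}
Run gradient flow on $(a,b)$, with positive initial weights, where $\beta_j=a_j^D-b_j^D$ and $D\ge3$. Each quantity $a_j^{2-D}+b_j^{2-D}$ is conserved. Given these quantities, $\beta$ follows a mirror flow \cite{woodworth} with the semialgebraic potential defined by
\[
\varphi_j'(\beta_j)=\frac{b_j^{2-D}-a_j^{2-D}}{2D(D-2)},\qquad
\beta_j\varphi_j'(\beta_j)-\varphi_j(\beta_j)=\frac{a_j^2+b_j^2}{2D}.
\]
Here $1/\varphi_j''=D^2(a_j^{2D-2}+b_j^{2D-2})$, so Corollary~\ref{cor:sep} applies with $p=2/D$ after a constant change of time. By Fubini's theorem, for almost every separable dataset and almost all positive initial weights, the limit is a strict local maximiser of the $\ell_{2/D}$-margin. Each strict local maximiser is reached from a set of positive measure.

\paragraph{Logarithmic barriers.}

\begin{corollary}\label{cor:logdet}
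Let $\phi(\beta)=-\log\det\beta$ on the positive definite matrices. Let the $z_i$ be symmetric matrices that are separated by a positive semidefinite matrix. From every initialisation, $\beta_t$ converges in direction to a separating matrix $\bb$ with range $E=\ker u_\infty$. It satisfies \eqref{eq:kkt} with $\psi_\infty(b)\propto(\det b|_E)^{1/k}$, where $k=\dim E$. For almost every such dataset and almost every initialisation,
\[
k(k+1)/2\ \le\ \text{the number of support vectors of }\bb.
\]
\end{corollary}

This is the bound of Barvinok and Pataki on the rank of an extreme point of a spectrahedron \cite{barvinok,pataki}. The same proof on diagonal matrices confirms the warm-up of Section~\ref{sec:intuition}, with $k$ in place of $k(k+1)/2$. That case is gradient flow on $\theta$ for the non-homogeneous parametrisation $\beta_j=e^{\theta_j}$.

\paragraph{Rotation-invariant potentials.}
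Suppose that a potential satisfying Assumption~\ref{ass:curv} depends only on $\|\beta\|$. Then $U$ is a ball and every cone is a ray. By Theorem~\ref{thm:formula}, the possible limits are dense among all separating directions. So the limit need not be stationary for $N$ on the whole of $\R^d$, and the restriction to $\C$ is essential.

\section{Conclusion and limitations}

When the potential grows at most linearly along a separating direction, mirror flow commits to a cone that depends on its initialisation. Inside that cone it is regularised by a concave function, which plays the role of the norm in the coercive theory.

For an arbitrary definable potential, Theorem~\ref{thm:main} describes the limit directions that separate the data. We prove that all limit directions do so under Assumption~\ref{ass:curv}, for the two logarithmic barriers, and for self-concordant potentials whose flow converges in direction. We do not prove it in general. We give no rates and no formula for $u_\infty$, and we treat only continuous time. Superlinear potentials on a restricted domain, such as the negative entropy, fall outside Assumption~\ref{ass:data}.

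\appendix

\paragraph{Organisation of the appendix.}
Appendix~\ref{app:basic} proves the two propositions. Appendices~\ref{app:main}, \ref{app:generic} and~\ref{app:formula} prove Theorems~\ref{thm:main}, \ref{thm:generic} and~\ref{thm:formula}, and the last one also proves the corollaries. We write $f=\phi^*$ and use the following standard facts \cite[Section 4]{vdd}.
\begin{itemize}
\item[(D1)] A definable function $h$ on $(0,1)$ is $C^2$ and monotone near $0$. If it is bounded, then $h'$ is integrable near $0$ and $\tau h'(\tau)\to0$.
\item[(D2)] A definable family of non-empty sets has a definable selection.
\item[(D3)] Definable maps do not increase dimension, and injective ones preserve it. A definable family with base of dimension $j$ and fibres of dimension $e$ has dimension $j+e$. A definable subset of $\R^j$ is null if and only if its dimension is less than $j$.
\end{itemize}

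\section{Proofs of the basic properties}\label{app:basic}

We first note that
\begin{equation}\label{eq:normal}
\text{if }u\to u^*\in\partial U,\quad\text{then}\quad
\dist\Big(\frac{\nabla f(u)}{\|\nabla f(u)\|},\,\C(u^*)\Big)\to0.
\end{equation}
Indeed, $\ip{\nabla f(u)-\nabla f(u')}{u-u'}\ge0$ for every $u'\in U$. Dividing by $\|\nabla f(u)\|\to\infty$ shows that each accumulation direction $b$ satisfies $\ip{b}{u^*-u'}\ge0$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The equation $\dot u=-\nabla L(\nabla f(u))$ has a $C^1$ right-hand side on $U$. Let $[0,T)$ be the maximal interval of the solution. Then $u_t=u_0+Z^\top\lambda_t$, where $\lambda_t=-\int_0^t\ell'(Z\beta_s)\,\dd s$ has increasing coordinates. For every separating $b$,
\begin{equation}\label{eq:budget}
m(b)\,\|\lambda_t\|_1\le\ip{b}{u_t-u_0}\le\sigma(b)-\ip{b}{u_0}.
\end{equation}
Taking $b=\beta^\star$ shows that $\lambda_t$ converges, so $u_t$ has a limit $u_\infty$. If $u_\infty$ were in $U$, then $T=\infty$ and $\dot\lambda_t$ would have a positive limit, which is impossible. Hence $u_\infty\in\partial U$, $\|\beta_t\|\to\infty$ and $f(u_t)\to\infty$. Since $\frac{\dd}{\dd t}f(u_t)\le n\sup_z z|\ell'(z)|<\infty$, we get $T=\infty$.

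The loss decreases because $\dot L=-\dot u^\top\nabla^2f(u)\dot u$. As $\|\dot\lambda_t\|_1$ is integrable, all the $\ip{z_i}{\beta_t}$ tend to infinity along some sequence of times. So $L(\beta_t)\to0$, and $L(\beta_t)\sim\|\dot\lambda_t\|_1$ is integrable. The claim on limit directions is \eqref{eq:normal}. Finally, for a separating $b\in\C(u^*)$ the right-hand side of \eqref{eq:budget} equals $\ip{b}{u^*-u_0}$, which gives \eqref{eq:memory}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
The function $\ip{u}{\cdot}-\phi$ is bounded above on bounded sets and has supremum $f(u)=+\infty$. So each $H_c$ is non-empty, closed and convex, and $\rho_c\to\infty$. Its recession cone is $\C$ \cite[Theorem 8.7]{rock}.

For each $b$, the definable function $c\mapsto\dist(b,H_c/\rho_c)$ is at most $\|b\|+1$, so it converges. Hence the sets converge. Their limit $H_\infty$ is closed, convex and at distance one from the origin. Each of its points is a limit of points of $H_0/\rho_c$, so it lies in $\C$. The inclusion $H_c+\C\subset H_c$ passes to the limit.

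It follows that $\psi_\infty(b)\le\|b\|$ and that $\psi_\infty$ is positively homogeneous and superadditive. Let $b$ be relatively interior to $\C$ and let $h\in H_\infty$. Then $b-sh\in\C$ for small $s>0$, so $b/s\in H_\infty$ and $\psi_\infty(b)>0$. All the definitions are first-order in $(u,b)$, which gives definability.
\end{proof}

\paragraph{The smoothed margin.}
Let $M=-\log L-K_0$, and define
\[
w_i=\frac{\ell'(\ip{z_i}{\beta})}{\sum_j\ell'(\ip{z_j}{\beta})},\qquad
\omega=\frac{\sum_j|\ell'(\ip{z_j}{\beta})|}{L(\beta)}.
\]
Then $w\in\Delta_n$ and $\nabla M=\omega Z^\top w$. When $L(\beta)$ is small, $m=m(\beta)$ is large. Assumption~\ref{ass:loss} then gives $w_i\le2e^{m-\ip{z_i}{\beta}}$ and $\omega=1+O(1/m)$. Therefore
\begin{equation}\label{eq:soft}
M,\quad\ip{w}{Z\beta}\quad\text{and}\quad\ip{\beta}{\nabla M}\quad\text{are all equal to }m+O(1).
\end{equation}
We fix $K_0$ so that $M\le m$ and $M\le\ip{\beta}{\nabla M}$ whenever $L$ is small enough. Write $\|\xi\|_u^2=\xi^\top\nabla^2f(u)\xi$. Along the flow,
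\begin{equation}\label{eq:Mdot}
\dot u=L\,\nabla M,\qquad\dot M=\|\dot u\|_u^2/L.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose $t_k\to\infty$ such that $\beta_{t_k}/m(\beta_{t_k})\to\bb$ and $q_{t_k}\to\bar q\in\Delta_n$. Put $\bar z=Z^\top\bar q$.

\begin{lemma}\label{lem:limit}
We have $\psi_\infty(\bb)>0$. The form $\ip{\bar z}{\cdot}$ attains a positive minimum on $H_\infty$ at $\bb/\psi_\infty(\bb)$. If $\bar q$ is supported on $I$, then \eqref{eq:kkt} holds with $q=\bar q$.
\end{lemma}

\begin{proof}
The level $c_t=\psi(\beta_t)=f(u_t)+\ip{\mu_t}{Z\beta_t}$ tends to infinity. By \eqref{eq:future} and the concavity of $\psi$, every $\beta\in H_{c_t}$ satisfies
\[
\ip{Z^\top q_t}{\beta}\ge\ip{Z^\top q_t}{\beta_t}\ge m(\beta_t).
\]
Hence $m(\beta_t)/K\le\rho_{c_t}\le\|\beta_t\|$. Along a subsequence of $(t_k)$, the ratio $\rho_{c_t}/m(\beta_t)$ therefore tends to some $a\in(0,\infty)$. Dividing by $\rho_{c_t}$ and passing to the limit gives $\bb/a\in H_\infty$, and $\ip{\bar z}{b}\ge\ip{\bar z}{\bb}/a>0$ on $H_\infty$. Thus $\psi_\infty(\bb)=a$.

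If $\bar q$ is supported on $I$, then $\ip{\bar z}{\bb}=1$, and \eqref{eq:kkt} follows by homogeneity wherever $\psi_\infty(b)>0$. It holds elsewhere because $H_\infty+\C\subset H_\infty$ forces $\ip{\bar z}{\cdot}\ge0$ on $\C$.
\end{proof}

We must show that $\bar q$ is supported on $I$.

\subsection{The distance to a dual sublevel set}

For $r>0$, let $\chi(r)=\min\{f(u):\|u-u_\infty\|\le r\}$. This function is finite, convex, non-increasing and definable, and it tends to infinity at $0$. By (D1), it is $C^2$ with $R:=-\chi'>0$ on some interval $(0,r_0]$. As $R$ is definable and not integrable at $0$, we have $R(r)\ge r^{-1/2}$ for small $r$.

For $\mu\in(0,\infty)^n$, write
\[
\tau=\|\mu\|_1,\qquad q=\mu/\tau,\qquad u=u_\infty-Z^\top\mu.
\]
On the open set where $u\in U$ and $f(u)>\chi(r_0)$, put $\beta=\nabla f(u)$ and define $r(\mu)$ by $\chi(r(\mu))=f(u)$. The function $r$ is definable and $C^2$. Differentiating gives
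\begin{equation}\label{eq:derivs}
g:=\nabla r=\frac{Z\beta}{R(r)},\qquad
Z\nabla^2f(u)Z^\top=\chi''(r)\,gg^\top-R(r)\nabla^2r.
\end{equation}
In particular, $\xi^\top\nabla^2r\,\xi\le0$ whenever $\xi\perp g$. We also have
\begin{equation}\label{eq:rbounds}
\tau\,\frac{m(\beta)}{\|\beta\|}\le\frac{\ip{\beta}{u_\infty-u}}{\|\beta\|}\le r\le\|u_\infty-u\|\le K\tau.
\end{equation}
For the second inequality, let $u'$ attain the minimum defining $\chi(r)$. Then $f(u')=f(u)$, so $\ip{\beta}{u'-u}\le0$ by convexity, while $\|u_\infty-u'\|\le r$.

Let $\mathcal E$ be the set of $\mu$ at which $r$ is defined and $g\ge0$ coordinate-wise. The next two lemmas show that, on $\mathcal E$ and near the origin, $r$ shares two properties of concave homogeneous functions up to controlled errors.

\begin{lemma}[Euler inequality]\label{lem:euler}
There is a function $\varepsilon\ge0$ with $\varepsilon(\tau)\to0$ as $\tau\to0$ and $\int_0\varepsilon(\tau)\,\dd\tau/\tau<\infty$, such that
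\[
\ip{q}{g}\le r/\tau+\varepsilon(\tau)
\]
for all $\mu\in\mathcal E$ with $\tau$ small enough.
\end{lemma}

\begin{proof}
Let $\varepsilon(\tau)$ be the supremum of $\min\{1,\ip{q}{g}-r/\tau\}$ over the $\mu\in\mathcal E$ with $\|\mu\|_1=\tau$. Replace it by $0$ if it is negative or if there is no such $\mu$. This function is definable. If it vanishes near $0$, we are done. Otherwise it is positive near $0$, and (D2) gives a definable curve $\mu(\tau)=\tau q(\tau)\in\mathcal E$ along which $\ip{q}{g}-r/\tau\ge\varepsilon(\tau)/2$.

Along this curve, $h=r/\tau$ is bounded by \eqref{eq:rbounds}. Let $J$ be the set of indices with $q_i'<0$ near $0$, and let $\delta=\sum_{i\in J}\tau|q_i'|/q_i$. For $i\in J$, the weight $q_i$ increases as $\tau\downarrow0$, so $\log q_i$ is bounded. By (D1), both $\delta$ and $\tau|h'|$ tend to zero and are integrable against $\dd\tau/\tau$. Since $g\ge0$, the chain rule gives
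\[
h+\tau h'=\sum_ig_i\,(q_i+\tau q_i')\ge(1-\delta)\ip{q}{g}.
\]
Hence $\varepsilon\le4(\tau|h'|+\delta h)$ for small $\tau$. In particular $\varepsilon<1$ there, so the truncation at $1$ has no effect.
\end{proof}

\begin{lemma}[Near-concavity]\label{lem:concave}
Fix $A>0$. If $\tau$ is small enough, then every $\mu\in\mathcal E$ with $\|g\|\le A$ and $r\ge\tau/A$ satisfies $w^\top\nabla^2r\,w\le1/\tau$ for all $w\in\Delta_n$.
\end{lemma}

\begin{proof}
Otherwise the inequality fails for all small $\tau$, and (D2) gives definable curves $\mu(\tau)$ and $w(\tau)$ of counterexamples. By (D1), $\mu'$ is bounded, $r'=\ip{g}{\mu'}\ge1/(2A)$, and $\nabla^2r\,\mu'=g'=o(1/\tau)$. Write $w=a\mu'+\xi$ with $a=\ip{g}{w}/r'$. Then $a$ and $\xi$ are bounded, and $\xi\perp g$. Therefore
\[
w^\top\nabla^2r\,w=\xi^\top\nabla^2r\,\xi+\ip{g'}{2a\xi+a^2\mu'}\le o(1/\tau),
\]
a contradiction.
\end{proof}

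\subsection{Complementary slackness}

For large $t$, the point $\mu_t$ lies in $\mathcal E$. We parametrise the trajectory by $\tau=\tau_t$, which decreases strictly to $0$, and write $\tau_k=\tau_{t_k}$. Then $\dd\mu/\dd\tau=w$ and $\dd r/\dd\tau=\ip{w}{g}>0$.

\paragraph{Step 1: the ratio $r/\tau$ converges.}
By \eqref{eq:soft}, $\ip{w}{g}\le\ip{q}{g}+K/R$. Moreover $1/R\le\sqrt r\le K\sqrt\tau$. Lemma~\ref{lem:euler} now gives
\[
\tau\frac{\dd}{\dd\tau}\Big(\frac r\tau\Big)=\ip{w}{g}-\frac r\tau\le\varepsilon(\tau)+K\sqrt\tau.
\]
The right-hand side is integrable against $\dd\tau/\tau$, and $r/\tau$ is bounded. So $r/\tau$ has a limit $\gamma_\infty$ as $\tau\to0$. By \eqref{eq:rbounds} at the times $t_k$, we have $\gamma_\infty\ge1/\|\bb\|>0$.

Put $\gamma=M/R$. Then $\dd r/\dd\tau=\gamma+o(1)$, so for every $\theta>1$,
\begin{equation}\label{eq:average}
\gamma\le\frac mR\le\ip{q}{g}\le\gamma_\infty+o(1),\qquad
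\frac1{(\theta-1)\tau_k}\int_{\tau_k}^{\theta\tau_k}\gamma\,\dd\tau\to\gamma_\infty.
\end{equation}

\paragraph{Step 2: $\liminf_k\gamma(\tau_k)\ge\gamma_\infty$.}
Suppose first that $\phi^*$ has polynomial growth. Then $\chi$, and by convexity $R$, is bounded by a power of $1/r$. The definable function $-rR'/R$ thus has a finite limit, so $r^aR(r)$ is non-decreasing near $0$ for some $a>0$. Since $M$ decreases as $\tau$ increases, on $[\tau_k,\theta\tau_k]$ we have
\[
\gamma(\tau)\le\gamma(\tau_k)\Big(\frac{r(\theta\tau_k)}{r(\tau_k)}\Big)^a=\gamma(\tau_k)\,(\theta^a+o(1)).
\]
The claim follows from \eqref{eq:average} on letting $\theta\downarrow1$.

Suppose instead that $H_\infty$ is non-degenerate. Then $\ip{\bar z}{\cdot}>0$ on $\C\setminus\{0\}$, since otherwise its minimisers on $H_\infty$ would contain a half-line. On $[\tau_k,\theta\tau_k]$ we have $\|q(\tau)-q(\tau_k)\|_1\le2(\theta-1)$. For $\theta$ close to $1$ and $k$ large, \eqref{eq:normal} therefore gives $\ip{q}{Z\beta}\ge\|\beta\|/K$ on this interval. So $\|g\|\le K\ip{q}{g}$ is bounded there, and Lemma~\ref{lem:concave} applies. We have
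\[
\frac{\dd M}{\dd\tau}=-\omega\,w^\top Z\nabla^2f(u)Z^\top w,\qquad
\frac{\dd R}{\dd\tau}=-\chi''\ip{w}{g}.
\]
Together with \eqref{eq:derivs}, this yields
\[
\frac{\dd\gamma}{\dd\tau}=\omega\,w^\top\nabla^2r\,w-\frac{\chi''\ip{w}{g}}{R}\big(\omega\ip{w}{g}-\gamma\big)\le\frac2\tau,
\]
because $\chi''\ge0$ and $\omega\ip{w}{g}=\ip{\beta}{\nabla M}/R\ge\gamma$. Thus $\gamma(\tau)\le\gamma(\tau_k)+2\log\theta$ on the interval. The claim again follows from \eqref{eq:average}.

\paragraph{Step 3: conclusion.}
Along $(t_k)$, both $m/R$ and $\ip{q}{g}$ tend to $\gamma_\infty>0$. Taking their ratio gives $\ip{\bar q}{Z\bb}=1$. As $Z\bb\ge\mathbf1$, the vector $\bar q$ is supported on $I$. Lemma~\ref{lem:limit} gives \eqref{eq:kkt}, which implies the maximality of $\bb$.

Now let $H_\infty$ be strictly convex, and let $\bb'$ be a separating limit direction with the same support vectors as $\bb$. Both maximise $\psi_\infty$ over the same set, so they have the same value $a$. Then $\bb/a$ and $\bb'/a$ both minimise $\ip{\bar z}{\cdot}$ on $H_\infty$, so $\bb=\bb'$. There are therefore finitely many separating limit directions. They form a non-empty, open and closed subset of the set of all limit directions, which is connected. So that set is a single point. \qed

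\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

The conjugate $f$ is self-concordant with the same constant as $\phi$. We use two standard consequences \cite[Chapter 2 and Appendix 1]{nn}. First, $|\nabla^3f(u)[\xi_1,\xi_2,\xi_3]|\le\kappa\|\xi_1\|_u\|\xi_2\|_u\|\xi_3\|_u$. Second,
\begin{equation}\label{eq:dikin}
\kappa\|\xi\|_u\le1\quad\Longrightarrow\quad u+\xi\in U\ \text{ and }\ \tfrac14\nabla^2f(u)\preceq\nabla^2f(u+\xi)\preceq4\nabla^2f(u).
\end{equation}

\subsection{The limit separates the data}

Write $G_t=\nabla^2f(u_t)$. By \eqref{eq:Mdot} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
\int_0^t\|\dot u_s\|_{u_s}\,\dd s\le\Big(\int_0^\infty L(\beta_s)\,\dd s\Big)^{1/2}(M_t-M_0)^{1/2}.
\end{equation}
Self-concordance gives $\dot G_t\preceq\kappa\|\dot u_t\|_{u_t}G_t$. Hence, for large $t$,
\begin{equation}\label{eq:hess}
\|G_t\|\le Ke^{K\sqrt{M_t}}\le\exp(M_t^{2/3}).
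\end{equation}

Suppose that $\beta_t/\|\beta_t\|\to b$. Then $m(b)\ge0$. Assume that $m(b)=0$, so that $M_t=o(\|\beta_t\|)$. Each $i$ with $\ip{z_i}{b}>0$ eventually has $\ip{z_i}{\beta_t}\ge2M_t$, and then $\mu_{t,i}\le Ke^{-M_t}$. Since $b\in\C$,
\[
\dist(u_t,\partial U)\le\ip{b}{u_\infty-u_t}=\ip{\mu_t}{Zb}\le Ke^{-M_t}.
\]
By \eqref{eq:dikin} this distance is at least $\|G_t\|^{-1/2}/\kappa$, which contradicts \eqref{eq:hess}. So the limit separates.

For $i$ outside its set $I$ of support vectors, $w_i\to0$. As $q_t$ is an average of later values of $w$, also $q_{t,i}\to0$. Lemma~\ref{lem:limit} then gives \eqref{eq:kkt} with $q$ supported on $I$.

\subsection{The endpoint avoids null sets}

\begin{lemma}\label{lem:null}
Fix $Z$ and $I$, and let $W=\spn\{z_i:i\in I\}$. Let $B\subset\R^d$ be a Borel null set with $B+W=B$. Consider the initialisations for which $u_\infty\in B$ and the flow converges to a separating direction whose set of support vectors is $I$. They form a null set.
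\end{lemma}

\begin{proof}
If $W=\R^d$, then $B$ is empty. Otherwise let $\pi$ be the orthogonal projection onto $W^\perp$, so that $\pi(B)$ is null in $W^\perp$. For each integer $k\ge1$, let $M^{(k)}$ be a large constant, chosen below. Let $A_k$ be the Borel set of points $u_0\in U$ whose trajectory has $u_\infty\in B$ and $\int_0^\infty L\,\dd t\le1$, and satisfies for all $t\ge0$
\[
M_t\ge M^{(k)},\qquad\|G_t\|\le\exp(M_t^{2/3}),\qquad
\ip{z_i}{\beta_t}\ge(1+1/k)M_t\quad(i\notin I).
\]
By \eqref{eq:hess}, each trajectory in the statement lies in some $A_k$ at some integer time. The flow maps and $\nabla\phi$ are $C^1$ diffeomorphisms onto their images. So it suffices to show that each $A_k$ is null.

Take two distinct trajectories $u$ and $\tilde u$ starting in $A_k$, ordered so that $\tilde M_0\ge M_0$. Put $\xi=\tilde u-u$ and $V=f(\tilde u)-f(u)-\ip{\beta}{\xi}$. As long as $\kappa\|\xi\|_u\le1$, \eqref{eq:dikin} gives $\frac18\|\xi\|_u^2\le V\le2\|\xi\|_u^2$, and
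\[
\dot V=\ip{\tilde\beta-\beta}{\dot\xi}+\ip{\tilde\beta-\beta-G\xi}{\dot u}
\le4\kappa\|\xi\|_u^2\|\dot u\|_u\le32\kappa\|\dot u\|_uV.
\]
Here the first term is non-positive because $L$ is convex, and the second is a Taylor remainder of $\nabla f$. By \eqref{eq:length} and \eqref{eq:dikin},
\[
\|\xi_t\|_{u_t}\le4e^{16\kappa\sqrt{M_t}}\|G_0\|^{1/2}\|\xi_0\|,\qquad
\|\tilde\beta_t-\beta_t\|\le4\|G_t\|^{1/2}\|\xi_t\|_{u_t}.
\]
Let $\delta_t=\|\xi_0\|\exp(2M_t^{2/3})$, and let $t_1\ge0$ be the first time at which $\delta_t\ge1$. If $M^{(k)}$ is large enough, these bounds and a continuity argument give
\[
\kappa\|\xi_t\|_{u_t}\le\delta_t/2,\qquad\|Z(\tilde\beta_t-\beta_t)\|_\infty\le\delta_t\qquad\text{for }t<t_1.
\]
In particular $\tilde M_{t_1}\ge M_{t_1}-K$. If $t_1=0$, this holds by the ordering.

Only the indices $i\notin I$ contribute to $\pi\dot\xi$. Let $\epsilon=\sup_{M\ge M^{(k)}}\exp(2M^{2/3}-M/k)$. For $t<t_1$, the bound on $\ell''$ gives
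\[
\|\pi\dot\xi_t\|\le K\delta_te^{-M_t/k}L(\beta_t)\le K\epsilon\|\xi_0\|L(\beta_t).
\]
For $t\ge t_1$, the bound on $\ell'$ and the inequality $\delta_{t_1}\ge1$ give
\[
\|\pi\dot\xi_t\|\le Ke^{-M_{t_1}/k}\big(L(\beta_t)+L(\tilde\beta_t)\big)
\le K\epsilon\|\xi_0\|\big(L(\beta_t)+L(\tilde\beta_t)\big).
\]
In both bounds $K$ depends only on $Z$ and $\ell$. For $M^{(k)}$ large enough, integration yields $\|\pi\xi_\infty-\pi\xi_0\|\le\|\xi_0\|/2$.

If $\xi_0\in W^\perp$, we conclude that $\|\xi_0\|\le2\|\pi\tilde u_\infty-\pi u_\infty\|$. So each slice of $A_k$ parallel to $W^\perp$ is a Lipschitz image of a subset of $\pi(B)$, and is null in its affine space. By Fubini's theorem, $A_k$ is null.
\end{proof}

\subsection{Counting dimensions}

Let $\mathcal G=\{(u,b):u\in\partial U,\ b\in\C(u)\setminus\{0\}\}$. The map $(u,b)\mapsto u+b$ is injective on $\mathcal G$, since $u$ is the projection of $u+b$ onto $\overline U$. Hence $\dim\mathcal G\le d$. Write $E=\spn\C(u)$ and $e=\dim E$, and let $P_E$ be the orthogonal projection onto $E$.

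Fix $I$, of cardinality $j$. The triples $(u,b,Z_I)$ with $(u,b)\in\mathcal G$ and $Z_Ib=\mathbf1$ form a set of dimension at most $d+j(d-1)$. Call a triple \emph{bad} in either of two cases, where $\psi_\infty$ is the function attached to $u$.
\begin{itemize}
\item[(a)] The point $b$ is on the relative boundary of $\C(u)$, or $\psi_\infty$ is not differentiable along $E$ at $b$.
\item[(b)] Case (a) fails, and the gradient $h\in E$ of $\psi_\infty$ at $b$ lies in the span of at most $e-1$ of the vectors $P_Ez_i$.
\end{itemize}
For fixed $u$, the points $b$ in (a) form a set of dimension less than $e$, because concave functions are differentiable almost everywhere. In (b), fix $(u,b)$ and note that $\ip{h}{b}=\psi_\infty(b)>0$. The vectors $P_Ez_i$ range freely over the affine space $\{z\in E:\ip{z}{b}=1\}$, of dimension $e-1$. The condition says that the affine hull of at most $e-1$ of them contains the fixed point $h/\ip{h}{b}$. This holds only on a set of smaller dimension.

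By (D3), the bad triples have dimension less than $d+j(d-1)$. Therefore the set
\[
\big\{(Z_I,\ u+Z_I^\top a):(u,b,Z_I)\text{ is bad},\ a\in\R^j\big\}\subset\R^{jd}\times\R^d
\]
has dimension less than $jd+d$ and is null. For almost every $Z$ and every $I$, its section $B$ over $Z_I$ is a definable null set with $B+W=B$. By Lemma~\ref{lem:null}, for almost every initialisation, a flow that converges in direction has a triple $(u_\infty,\bb,Z_I)$ that is not bad.

For such a triple, $\bb$ is relatively interior to $\C$, and \eqref{eq:kkt} gives $h=\psi_\infty(\bb)P_EZ^\top q$. Since (b) fails, the vectors $P_Ez_i$ with $q_i>0$ span $E$. If $\bb+\xi\in\C$ has margin at least one, then $\xi\in E$ and $Z_I\xi\ge0$. Hence
\[
\ip{h}{\xi}=\psi_\infty(\bb)\sum_iq_i|\ip{z_i}{\xi}|\ge\|\xi\|/K.
\]
So $\bb$ is a strict local minimiser. \qed

\section{Proofs of Theorem~\ref{thm:formula} and of the corollaries}\label{app:formula}

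\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\emph{Point 1.} Let $\mathcal R(\beta)=\beta^\top\nabla^2\phi(\beta)\beta$ and $Q(\beta)=\ip{\beta}{\nabla\phi(\beta)}-\phi(\beta)=f(\nabla\phi(\beta))$. Along rays,
\[
s\frac{\dd}{\dd s}Q(s\beta)=\mathcal R(s\beta),\qquad
\frac{\dd}{\dd s}\frac{\phi(s\beta)}{s}=\frac{Q(s\beta)}{s^2}.
\]
Integrate the first identity outwards from the unit sphere, and the second from $s=1$ to infinity. This shows that $\sigma$ is finite everywhere and that
\begin{equation}\label{eq:expansion}
Q=\frac{N^p}{p}+O(\|\beta\|^{p-\eta}),\qquad
\sigma-\phi=\frac{N^p}{p(1-p)}+O(\|\beta\|^{p-\eta}).
\end{equation}
So $U$ is bounded and $f\to\infty$ at $\partial U$, which gives Assumptions~\ref{ass:pot} and~\ref{ass:data}. For $u=\nabla\phi(\beta)$,
\[
\dist(u,\partial U)\,\|\beta\|\le\sigma(\beta)-\ip{u}{\beta}=\sigma(\beta)-\phi(\beta)-Q(\beta)=O(\|\beta\|^p).
\]
Hence $f(u)\le K\dist(u,\partial U)^{-p/(1-p)}$, which implies polynomial growth.

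Fix $u\in\partial U$ and put $s_c=(p(1-p)c)^{1/p}$. Any accumulation point $b$ of points of $H_c/s_c$ lies in $\C(u)$. It has $N(b)\ge1$ by \eqref{eq:expansion}, since $\ip{u}{\cdot}\le\sigma$. Conversely, if $b\in\C(u)$ and $N(b)>1$, then $s_cb\in H_c$ for large $c$. Thus $H_c/s_c$ converges to $\{b\in\C(u):N(b)\ge1\}$. It follows that $\rho_c/s_c$ has a positive finite limit and that $\psi_\infty\propto N$.

\emph{Point 2.} When $L$ is small, $\dot Q=\ip{\beta}{\dot u}=L\ip{\beta}{\nabla M}\ge LM>0$. By the Cauchy--Schwarz inequality, $\dot Q^2\le\mathcal R\,\|\dot u\|_u^2$. So \eqref{eq:Mdot} gives $\dot M\ge M\dot Q/\mathcal R$. Since $\mathcal R\le pQ(1+KQ^{-\eta/p})$,
\[
\frac{\dd}{\dd t}\log\frac{M}{Q^{1/p}}\ge-KQ^{-1-\eta/p}\,\dot Q.
\]
Integrating, and using \eqref{eq:soft} and \eqref{eq:expansion}, we find that $\Gamma=m/N$ satisfies
\begin{equation}\label{eq:monotone}
\inf_{t\ge s}\Gamma(\beta_t)\ge(1-o(1))\,\Gamma(\beta_s)\qquad\text{as }L(\beta_s)\to0,
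\end{equation}
uniformly over trajectories. Hence all limit directions separate the data.

\emph{Point 3.} The point $\bb/\|\bb\|$ is a strict local maximiser of $\Gamma$ among the unit vectors of $\C(u^*)$. Take a small spherical cap around it. By compactness, there is $\delta>0$ such that $\Gamma\le\Gamma(\bb)-\delta$ at every boundary point of the cap within distance $\delta$ of $\C(u^*)$.

Suppose that $u_0$ is close enough to $u^*$ and that the direction of $\beta_0$ is close enough to that of $\bb$. Then $L(\beta_0)$ is small. By \eqref{eq:memory} and \eqref{eq:normal}, the point $\beta_t/\|\beta_t\|$ stays within $\delta$ of $\C(u^*)$. By \eqref{eq:monotone}, $\Gamma(\beta_t)>\Gamma(\bb)-\delta$ for all $t$. So the direction never reaches the boundary of the cap.

These initialisations form an open set, and it remains to see that it is not empty. Let $u^\epsilon\in U$ minimise $\epsilon f(u)+\frac12\|u-u^*-\bb\|^2$. As $\epsilon\to0$, it tends to the projection of $u^*+\bb$ onto $\overline U$, which is $u^*$. Moreover $\epsilon\nabla f(u^\epsilon)=u^*+\bb-u^\epsilon\to\bb$. So $\beta_0=\nabla f(u^\epsilon)$ is suitable for small $\epsilon$.
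\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Assumption~\ref{ass:curv} holds with $N=\|\cdot\|_p$. The set $U$ is a box. Hence $\C$ is a closed orthant in the coordinates $S$ at which $u_\infty$ reaches an endpoint, and the other coordinates of $\beta_t$ converge. As $N^p$ is strictly concave on $\C$, Theorems~\ref{thm:formula} and~\ref{thm:main} give convergence in direction. The function $s^p$ has infinite slope at $0$, so \eqref{eq:kkt} forces $\bb_j\ne0$ for all $j\in S$. Differentiating \eqref{eq:kkt} at $\bb$ then proves point 1.

There are finitely many cones. By the argument in Step 3 of Appendix~\ref{app:main}, each cone admits at most one limit for each set of support vectors. So there are finitely many possible limits in all, and point 3 follows from point 3 of Theorem~\ref{thm:formula}.

By (D1) applied to $|s|^{2-p}\varphi_j''(s)$ at infinity, $\varphi_j'''(s)=O(|s|^{p-3})$. Thus $|\varphi_j'''|/(\varphi_j'')^{3/2}$ is bounded, $\phi$ is self-concordant, and Theorem~\ref{thm:generic} applies. Let $\xi\in\R^d$ be small, with $m(\bb+\xi)\ge1$, and put $\alpha=\sum_iq_i\ip{z_i}{\xi}$, a sum of non-negative terms. The spanning property gives $\|\xi_S\|\le K(\alpha+\|\xi_{S^c}\|)$. By point 1,
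\[
\|\bb+\xi\|_p^p-\|\bb\|_p^p\ge\alpha/K+\|\xi_{S^c}\|_p^p-K\|\xi_{S^c}\|-K\|\xi\|^2.
\]
This is positive for small $\xi\ne0$, which proves point 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logdet}]
Here $U$ is the cone of negative definite matrices, $\beta=-u^{-1}$, and $f(u)=\log\det\beta$ up to a constant. The slope $\sigma$ vanishes on positive semidefinite matrices. So Assumptions~\ref{ass:pot} and~\ref{ass:data} hold. The potential is self-concordant \cite{nn}. The cone $\C$ consists of the positive semidefinite matrices with range in $E$, and has dimension $k(k+1)/2$.

Write matrices in blocks according to $E\oplus E^\perp$, and fix the block $\beta_{EE}$. By Fischer's determinant inequality, the maximum of $\psi(\beta)$ over the other blocks is $\log\det\beta_{EE}+c_0$ for a constant $c_0$. It is attained at the block-diagonal matrix whose second block is $(-u_\infty|_{E^\perp})^{-1}$. Therefore $e^{-(c-c_0)/k}H_c$ converges to $\{b\in\C:\det b|_E\ge1\}$. This gives the formula for $\psi_\infty$. The set $H_\infty$ is strictly convex because $\log\det$ is strictly concave.

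By Theorems~\ref{thm:main} and~\ref{thm:generic}, it remains to show that $\|\beta_t\|\le KM_t$ for large $t$. Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $\beta_t$. Since $\|u_t-u_\infty\|\le K\tau_t$, the first $k$ are at least $1/(K\tau_t)$, and the others have positive finite limits. Express the bounded matrix $X=\nabla M$ in an eigenbasis of $\beta_t$. By \eqref{eq:soft} and \eqref{eq:Mdot},
\[
\dot M=L\,\|\beta^{1/2}X\beta^{1/2}\|^2\ge\frac Lk\Big(\sum_{j\le k}b_jX_{jj}\Big)^2=\frac Lk\,(M+O(1))^2,
\qquad
\frac{\dd}{\dd t}\log\det\beta=L\,(M+O(1)).
\]
Hence $\frac{\dd}{\dd t}(k\log M-\log\det\beta)\ge-KL$. As $L$ is integrable, $b_1\cdots b_k\le KM^k$.

Also $-\frac{\dd}{\dd t}(1/M)\ge L/(2k)$ for large $t$. Integrating from $t$ to infinity gives $1/M_t\ge\tau_t/K$. So $b_j\ge M/K$ for all $j\le k$. Combined with the bound on the product, this gives $b_1\le KM$.
\end{proof}

\end{document}
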